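\documentclass[10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Assumption}{Assumption}
\newtheorem{Algorithm}{Algorithm}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\symn}{\mathcal{S}^n}
\newcommand{\bk}{\mathbf{k}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\lin}{lin}
\renewcommand{\labelenumi}{(\arabic{enumi})}

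\title{\Large Dual singularity degree limits the primal forward error in semidefinite programming: exact exponents, and a converse of Sturm's bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a primal-dual pair of semidefinite programs (SDPs) of order $n$ that has optimal solutions and no duality gap, but fails strict complementarity. By Sturm's theorem, bounded approximate solutions with backward error $\epsilon$ have forward error $O(\epsilon^{1/2^d})$, where $d$ is the singularity degree of the optimal set. In search of hard test problems, Pataki recently sought to make this degree large on both the primal and the dual side.

We show that a large \emph{dual} singularity degree limits the \emph{primal} forward error, and we determine the best exponent for every $n$ and every dual singularity degree. It improves from $1/2^{n-1}$ at dual degree $2$ to $1/(2n-2)$ at dual degree $n-1$.

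We also prove an exact converse of Sturm's theorem: we determine how large a forward error the singularity degree forces on its own side. Degree $n-1$ forces errors of order at least $\epsilon^{1/(n-1)}$ for some bounded approximate solutions. Yet for $n\ge5$, degree $n-1-\lceil\log_3 n\rceil$ is compatible with the bound $O(\epsilon^{1/4})$.

A simple algorithm generates SDPs that attain our bounds and satisfy Slater's condition on both sides. All results concern exponents; the constants depend on the instance and on the bounded set.
\end{abstract}

\section{Introduction}

An approximate solution of a semidefinite program (SDP) can satisfy the optimality conditions almost exactly and still be far from every optimal solution. We study how far, for the primal-dual pair
\[
(P)\quad
\begin{array}{rl}
\inf & \la C,X\ra\\
s.t. & \la A_i,X\ra=b_i\ (i=1,\dots,m)\\
 & X\succeq0
\end{array}
\qquad\quad
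(D)\quad
\begin{array}{rl}
\sup & \la b,y\ra\\
s.t. & Z=C-\sum_{i=1}^m y_iA_i\\
 & Z\succeq0.
\end{array}
\]
All matrices are symmetric of order $n$, the $A_i$ are linearly independent, $\la S,T\ra=\tr(ST)$, and $X\succeq0$ means that $X$ is positive semidefinite (psd). We identify a dual solution with its matrix $Z$. The following assumption is in force throughout.

\begin{Assumption}\label{ass}
Problems $(P)$ and $(D)$ have optimal solutions and the same optimal value. Maximum rank optimal solutions $X^*$ and $Z^*$, of ranks $r$ and $s$, fail strict complementarity; that is, the \emph{gap} $g:=n-r-s$ is positive.
\end{Assumption}

The \emph{forward error} of a matrix is its distance to the optimal set. Its \emph{backward error} is its violation of the constraints that describe this set. Sturm \cite{Sturm} proved that on bounded sets
\begin{equation}\label{eq-sturm}
\text{primal forward error}=O\bigl((\text{primal backward error})^{1/2^{d_P}}\bigr).
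\end{equation}
Here $d_P$ is the \emph{singularity degree} of the primal optimal set: the least number of facial reduction steps that lead to the smallest face of the psd cone containing it. The dual optimal set has its own singularity degree $d_D$, and the analogous bound.

Pataki \cite{Pataki} gave a normal form for the SDPs of Assumption \ref{ass}, and algorithms that generate all of them. In view of \eqref{eq-sturm}, he regards large values of both $d_P$ and $d_D$ as desirable in a test problem, and he secures them for certain subsystems \cite[Section 3]{Pataki}. Our running example suggests that raising $d_D$ can make the primal easier.

\begin{Example}\label{ex}
Let $X$ have rows and columns $0,1,2,3$, fix $j\in\{0,1\}$, and consider
\[
\inf\{\,x_{33}\ :\ x_{00}=1,\ \ x_{11}=x_{02},\ \ x_{22}=x_{j3},\ \ X\succeq0\,\}.
\]
In the unique optimal solution only $x_{00}$ is nonzero. We will see that $d_P=3$ for both values of $j$.

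For $j=0$ this is a normalized form of Sturm's example, and $d_D=2$. With $u=(1,\epsilon^{1/8},\epsilon^{1/4},\epsilon^{1/2})^\top$, the matrix $uu^\top$ is feasible, has objective value $\epsilon$, and has forward error at least $\epsilon^{1/8}$. So \eqref{eq-sturm} is tight.

For $j=1$ we have $d_D=3$. The corresponding vector is $u=(1,\epsilon^{1/6},\epsilon^{1/3},\epsilon^{1/2})^\top$, and it yields only $\epsilon^{1/6}$. Our main result implies that \emph{no} SDP with $n=4$ and $d_D=3$ has a worse exponent.
\end{Example}

The example leads to three questions.
\begin{itemize}
\item[(Q1)] How large can the primal forward error be when the dual singularity degree is given?
\item[(Q2)] How large \emph{must} the worst forward error be on a side whose own singularity degree is given?
\item[(Q3)] How hard can an SDP be when both singularity degrees are nearly maximal?
\end{itemize}

We sketch the answers to (Q1) and (Q2) in the following statement.

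\medskip\noindent{\bf Informal Theorem \ref{thm-main}.}
Let $\ell=d_D-1$. Split $n-2$ into positive integers $k_1,\dots,k_\ell$, and form the products $\pi_j=(2^{k_1}-1)\cdots(2^{k_j}-1)$, with $\pi_0=1$. Write the best error bound on bounded sets as $O(\epsilon^{1/\kappa})$. Then
\begin{itemize}
\item on the primal side, $\kappa$ is at most the largest value of $2(\pi_0+\dots+\pi_\ell)$;
\item on the dual side, $\kappa$ is at least the smallest value of $2(\pi_0+\dots+\pi_\ell)/(\pi_{\ell-1}+\pi_\ell)$.
\end{itemize}
Both bounds are attained for all $n$ and $d_D$, and the roles of primal and dual can be exchanged.

\medskip
We complement this result in three ways.
\begin{enumerate}
\item The bounds remain true with $g$ or $m$ in place of $n-2$. In particular, they are linear in $m$ when $d_P$ equals the number of equations describing the primal optimal set. This is the case characterized in \cite[Theorem 4]{Pataki}.
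\item We locate two thresholds. Sturm's worst exponent $1/2^{n-1}$ survives asymptotically up to dual degree about $n/\log_2n$, and no further. The singularity degree forces the exponent on its own side towards zero only when it is within about $\log_3n$ of its maximum.
\item For (Q3), suppose $d_P=d_D=n-1-t$. Then $\kappa\le2n\cdot3^t$ on both sides. For $t=o(n)$ we construct such SDPs with $\kappa\sim2n\cdot3^t$ on the primal side and $\kappa\sim n\cdot3^t$ on the dual side.
\end{enumerate}

\paragraph{Organization of the paper, and reader's guide}
After a review of earlier work and some preliminaries, we state Theorem \ref{thm-main} in Subsection \ref{sub-main}. Section \ref{sec-gen} generates the extremal SDPs, and Section \ref{sec-sd} evaluates the bounds. These two sections are elementary. The proof that the bounds hold for all SDPs comes last, in Section \ref{sec-proof}, and can be read directly after Subsection \ref{sub-main}.

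\subsection{Related literature}

Facial reduction is due to Borwein and Wolkowicz \cite{BW}. Sturm \cite{Sturm} introduced the singularity degree, proved \eqref{eq-sturm}, and gave an example that attains it. Recent work studies the tightness of error bounds with explicit dependence on the norm \cite{NLL}, and the singularity degree of structured relaxations \cite{Hu}. We know of no earlier primal error bound that improves as the dual singularity degree grows.

The closest work on (Q2) is by Sremac, Woerdeman and Wolkowicz \cite{SWW}. For a family of central paths they showed that the vanishing eigenvalues all vanish at a fast rate exactly when the singularity degree is at most one. They also showed that the dual path has at least as many different convergence rates as the singularity degree. Our proof determines how such rates must be \emph{spaced}.

Pataki and Touzov \cite{PT} studied a related hierarchy of exponents, which governs the size of strictly feasible solutions. Its two extremes resemble the two cases of Example \ref{ex}. The device of merging two consecutive facial reduction steps appears in \cite{PT} and in the proof of \cite[Theorem 4]{Pataki}. We apply it to whole runs of steps.

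As a tool we use an infeasible central path, as in \cite{PS,SWW}. Its scaling extends the square root scaling of \cite{CFM}. Eigenvalue estimates along the central path appear in \cite{MT}, and Puiseux expansions of the path in \cite{BM1,BM2,MST}. We prove the version we need in Lemma \ref{lem-graded}. Our examples are built from finite sets in which every inner point is the midpoint of two others. These are the mediated sets of Reznick \cite{Reznick}, which are also used to represent geometric means \cite{Wang}.

\subsection{Notation and preliminaries}

We write $\symn$ for the symmetric matrices of order $n$, with the Frobenius norm. For index sets $R,S$, the corresponding submatrix of $M$ is $M(R,S)$, and $M(R):=M(R,R)$. The vectors supported on $R$ form the subspace $\R^R$. The matrix $E_{ij}$ has ones in positions $(i,j)$ and $(j,i)$, and zeros elsewhere.

Let $\cL:=\{A_1,\dots,A_m\}^\perp$. The two optimal sets are
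\[
\cF_P=\{X\in X^*+\cL : X\succeq0,\ \la Z^*,X\ra=0\},\quad
\cF_D=\{Z\in Z^*+\cL^\perp : Z\succeq0,\ \la X^*,Z\ra=0\}.
\]
Exchanging $(X^*,\cL)$ with $(Z^*,\cL^\perp)$ exchanges primal and dual, so each definition and statement below has a mirror image. We measure the size of the pair by the symmetric quantity
\[
q:=\min\{g,\ \dim\cL^\perp,\ \dim\cL\}=\min\{g,\ m,\ n(n+1)/2-m\}.
\]

\begin{Definition}
The primal backward error of $X\in\symn$ is
\[
\beta_P(X):=\dist(X,X^*+\cL)+|\la Z^*,X\ra|+\dist(X,\symn_+),
\]
where $\symn_+$ is the psd cone. The \emph{primal error index} $\kappa_P$ is the infimum of all $\kappa\ge1$ such that
\begin{equation}\label{eq-index}
\dist(X,\cF_P)=O\bigl(\beta_P(X)^{1/\kappa}\bigr)\quad\text{on every bounded subset of }\symn.
\end{equation}
We define $\beta_D$ and $\kappa_D$ symmetrically.
\end{Definition}

A larger index means a less accurate solution, and \eqref{eq-sturm} gives $\kappa_P\le2^{d_P}$. To prove \eqref{eq-index} it suffices to treat psd matrices with small backward error, since projection onto $\symn_+$ moves $X$ by at most $\beta_P(X)$. In the other direction, suppose that as $\mu\downarrow0$ a bounded curve has backward error $O(\mu)$ and forward error at least $c\mu^\gamma$, with $c,\gamma>0$. Then the index is at least $1/\gamma$.

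The homogeneous linear consequences of the equations of $\cF_P$ and $\cF_D$ are given by the spaces
\[
\cM_P:=\{M\in\cL^\perp+\R Z^*:\la M,X^*\ra=0\},\qquad
\cM_D:=\{M\in\cL+\R X^*:\la M,Z^*\ra=0\}.
\]

\begin{Definition}
A \emph{dual facial reduction step} leads from a subspace $V\subseteq\R^n$ to the subspace $\{u\in V:u^\top Mu=0\}$, where $M\in\cM_D$ satisfies $u^\top Mu\ge0$ on $V$. The dual singularity degree $d_D$ is the least number of such steps that lead from $\R^n$ to $\range Z^*$. We define $d_P$ symmetrically.
\end{Definition}

These are the singularity degrees of \cite{Sturm} and \cite[Section 3]{Pataki}, and they are finite \cite{BW}. We will use three simple facts.

\begin{Proposition}\label{prop-rank}
Every psd matrix in $\cM_D$ has rank at most $r$. Consequently $d_D\ge2$ and $r\ge1$. Symmetrically $d_P\ge2$ and $s\ge1$, so $q\le n-2$.
\end{Proposition}
\begin{proof}
Let $M=\alpha X^*+W\in\cM_D$ be psd, with $W\in\cL$. For small $\eta>0$ the matrix $X^*+\eta W=(1-\eta\alpha)X^*+\eta M$ is in $\cF_P$, and its rank is at least $\rank M$. Thus $\rank M\le r$. Since $r<n-s$, one step cannot reach $\range Z^*$. The first step of a shortest sequence uses a nonzero psd matrix, so $r\ge1$.
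\end{proof}

\begin{Proposition}\label{prop-pair}
For $X$ and $Z$ in a bounded set, $|\la X,Z\ra|=O(\beta_P(X)+\beta_D(Z))$.
\end{Proposition}
\begin{proof}
We have $\la X,Z\ra=\la X-X^*,Z-Z^*\ra+\la X,Z^*\ra+\la X^*,Z\ra$. Here $X-X^*$ is within $\beta_P(X)$ of $\cL$, and $Z-Z^*$ is within $\beta_D(Z)$ of $\cL^\perp$.
\end{proof}

\begin{Proposition}\label{prop-tri}
Let $R_1,\dots,R_e$ be disjoint index sets and $M_1,\dots,M_e\in\symn$. Suppose that for each $j$ the block $M_j(R_j)$ is positive definite, and all other entries of $M_j(R_j\cup\dots\cup R_e)$ are zero. Then some positive combination $M$ of the $M_j$ has $M(R_1\cup\dots\cup R_e)\succ0$.
\end{Proposition}
\begin{proof}
Start with $M=M_e$ and go backwards. If $M(R_{j+1}\cup\dots\cup R_e)\succ0$, then the Schur complement condition gives $(\alpha M_j+M)(R_j\cup\dots\cup R_e)\succ0$ for large $\alpha$.
\end{proof}

\subsection{The two error bounds}\label{sub-main}

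A \emph{composition} of $q$ into $\ell$ parts is a sequence $\bk=(k_1,\dots,k_\ell)$ of positive integers with sum $q$. We attach to it the numbers
\[
\pi_0:=1,\qquad \pi_j:=\prod_{i=1}^j(2^{k_i}-1),\qquad
\varphi(\bk):=2\sum_{j=0}^\ell\pi_j,\qquad
\psi(\bk):=\frac{\varphi(\bk)}{\pi_{\ell-1}+\pi_\ell}.
\]
For $2\le d\le q+1$ we let $\bk$ range over the compositions of $q$ into $d-1$ parts, and set
\[
\Phi(q,d):=\max\varphi(\bk),\qquad \Psi(q,d):=\min\psi(\bk).
\]

\begin{Theorem}\label{thm-main}
The following hold.
\begin{enumerate}
\item Under Assumption \ref{ass} we have $2\le d_D\le q+1$, and
\begin{equation}\label{eq-main}
\kappa_P\le\Phi(q,d_D),\qquad\qquad \kappa_D\ge\Psi(q,d_D).
\end{equation}
In fact \eqref{eq-index} holds with $\kappa=\Phi(q,d_D)$. The same is true with primal and dual exchanged.
\item Let $q\ge1$ and $2\le d\le q+1$. Each inequality in \eqref{eq-main} is an equality for some SDP with this $q$, with $d_D=d$, and with $n=q+2$ and $m=q+1$. Both this SDP and its dual satisfy Slater's condition and have a unique optimal solution.
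\end{enumerate}
\end{Theorem}

At the ends of the range we have
\begin{equation}\label{eq-ends}
\Phi(q,2)=2^{q+1},\qquad\Psi(q,2)=2,\qquad\Phi(q,q+1)=2(q+1),\qquad\Psi(q,q+1)=q+1.
\end{equation}
Table \ref{tab} lists all values for $q=6$.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
$d_D$ & 2&3&4&5&6&7\\ \hline
largest possible $\kappa_P$ &128&126&100&62&32&14\\ \hline
smallest possible $\kappa_D$ &2&63/31&32/15&17/7&10/3&7\\ \hline
Sturm's upper bound on $\kappa_D$ &4&8&16&32&64&128\\ \hline
\end{tabular}
\caption{The bounds of Theorem \ref{thm-main} for $q=6$}\label{tab}
\end{table}

The next proposition lets us replace $q$ in \eqref{eq-main} by any upper bound, such as $g$, $m$, or $n-2$.

\begin{Proposition}\label{prop-mono}
The function $\Phi$ is increasing in $q$ and decreasing in $d$. The function $\Psi$ is nonincreasing in $q$ and nondecreasing in $d$.
\end{Proposition}
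\begin{proof}
Enlarging the last part increases $\varphi$. Replacing the last two parts $k,k'$ by their sum also increases it, since
\[
(2^k-1)+(2^k-1)(2^{k'}-1)=2^{k+k'}-2^{k'}<2^{k+k'}-1.
\]
Next write $\psi(\bk)=2+2(\pi_0+\dots+\pi_{\ell-2})/(\pi_{\ell-1}+\pi_\ell)$. Enlarging the last part cannot increase $\psi$. If $\ell\ge2$, deleting the first part removes $\pi_0$ from the numerator and divides all other $\pi_j$ by $\pi_1$. This decreases $\psi$, and we can then restore the sum $q$ by enlarging the last part.
\end{proof}

\section{Generating SDPs that attain the bounds}\label{sec-gen}

We first describe a class of SDPs whose singularity degrees and error indices can be read off from the data. We then select its extremal members.

\subsection{Midpoint SDPs}

Let $q\ge1$, and index rows and columns by $0,\dots,q+1$. Suppose we have numbers $0=p_0<p_1<\dots<p_{q+1}$ and nondecreasing maps $\lambda,\rho:\{1,\dots,q\}\to\{0,\dots,q+1\}$ such that
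\begin{equation}\label{eq-mid}
\lambda(i)<i<\rho(i)\quad\text{and}\quad 2p_i=p_{\lambda(i)}+p_{\rho(i)}\qquad(i=1,\dots,q).
\end{equation}
The associated \emph{midpoint SDP} is
\begin{equation}\label{eq-midsdp}
\inf\{\,x_{q+1,q+1}\ :\ x_{00}=1,\ \ x_{ii}=x_{\lambda(i),\rho(i)}\ (i=1,\dots,q),\ \ X\succeq0\,\}.
\end{equation}

\begin{Lemma}\label{lem-mid}
Problem \eqref{eq-midsdp} and its dual satisfy Slater's condition, and have the unique optimal solutions $X^*=E_{00}$ and $Z^*=E_{q+1,q+1}$. Their size parameter is $q$. Further,
\begin{enumerate}
\item $d_D-1$ is the number of applications of $\lambda$ that lead from $q$ to $0$, and $d_P-1$ is the number of applications of $\rho$ that lead from $1$ to $q+1$;
\item $\kappa_P=2p_{q+1}/p_1$ and $\kappa_D=p_{q+1}/(p_{q+1}-p_q)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Set $A_0=Y_0=E_{00}$ and $A_{q+1}=Y_{q+1}=E_{q+1,q+1}$, and
\[
A_i=2E_{ii}-E_{\lambda(i),\rho(i)},\qquad Y_i=E_{ii}+E_{\lambda(i),\rho(i)}\qquad(i=1,\dots,q).
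\]
The pairs $(\lambda(i),\rho(i))$ are distinct, because the $p_i$ are. So every $Y_i$ satisfies the homogeneous equations of \eqref{eq-midsdp}. The dual feasible matrices are the psd matrices
\begin{equation}\label{eq-dualform}
Z=A_{q+1}+\sum_{i=0}^q y_iA_i,
\end{equation}
and they satisfy $z_{ii}=-2z_{\lambda(i),\rho(i)}$ for $i=1,\dots,q$.

The matrices $X^*$ and $Z^*$ are feasible and orthogonal, hence optimal. In any optimal $X$, row $q+1$ is zero, and the equations make rows $q,\dots,1$ zero in turn. In any optimal $Z$, rows $0,\dots,q$ are zero in turn. This proves uniqueness and $g=q$. Both $m=q+1$ and $n(n+1)/2-m$ are at least $q$.

Apply Proposition \ref{prop-tri} to $Y_0,\dots,Y_{q+1}$ and to $A_{q+1},\dots,A_0$, with singleton index sets. After scaling we obtain positive definite feasible matrices $\bar X$ and $\bar Z$. The entry $x_{01}$ occurs in no equation, so we may assume $\bar x_{01}\ne0$.

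\emph{Proof of (1).} Define $\delta(0)=0$ and $\delta(i)=1+\delta(\lambda(i))$ for $1\le i\le q$. Since $\lambda$ is nondecreasing, induction shows that $\delta$ is nondecreasing. Let
\[
I_j:=\{i\le q:\delta(i)\ge j\}\cup\{q+1\}.
\]
The space $\cM_D$ consists of all $M$ with $m_{q+1,q+1}=0$ and $m_{ii}=m_{\lambda(i),\rho(i)}$ for $i=1,\dots,q$. The matrix $\sum_{\delta(i)=j}Y_i$ belongs to it, and agrees on $I_j\times I_j$ with $\sum_{\delta(i)=j}E_{ii}$. So it gives a step from $\R^{I_j}$ to $\R^{I_{j+1}}$, and $d_D\le\delta(q)+1$.

Conversely, let $M\in\cM_D$ and $M(I_j)\succeq0$. We claim that $m_{ii}=0$ for all $i\in I_{j+1}$, and use downward induction from $i=q+1$. For $i\in I_{j+1}$ with $i\le q$, we have $\lambda(i)\in I_j$ and $i<\rho(i)\in I_{j+1}$. Row $\rho(i)$ of $M(I_j)$ is zero by induction, so $m_{ii}=m_{\lambda(i),\rho(i)}=0$, as claimed. Hence after any $j$ steps the current subspace contains $\R^{I_j}$. Since $q\in I_{\delta(q)}$, we get $d_D>\delta(q)$.

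The matrices in $\cM_P=\lin\{A_1,\dots,A_{q+1}\}$ satisfy $m_{00}=0$ and $m_{ii}=-2m_{\lambda(i),\rho(i)}$. So the same argument determines $d_P$, once we reverse the indices and replace the $Y_i$ by the $A_i$.

\emph{Proof of (2).} Let $w_i=p_i/p_{q+1}$. For $0<\mu\le1$ set
\[
\Delta=\Diag(\mu^{w_i/2}),\qquad X_\mu=\Delta\bar X\Delta,\qquad Z_\mu=\mu\Delta^{-1}\bar Z\Delta^{-1}.
\]
By \eqref{eq-mid} these matrices are feasible; for $Z_\mu$, note that $\mu\Delta^{-1}A_i\Delta^{-1}=\mu^{1-w_i}A_i$. They are bounded and have backward error $O(\mu)$. The entries $\bar x_{01}\mu^{w_1/2}$ of $X_\mu$ and $\bar z_{qq}\mu^{1-w_q}$ of $Z_\mu$ show that $\kappa_P\ge2/w_1$ and $\kappa_D\ge1/(1-w_q)$.

For the reverse inequalities, let $X$ and $Z$ be psd, lie in a bounded set, and have backward error at most $\mu$. Proposition \ref{prop-pair} gives $\la X,Z_\mu\ra=O(\mu)$ and $\la X_\mu,Z\ra=O(\mu)$. Since $\bar X,\bar Z\succ0$, it follows that
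\[
x_{ii}=O(\mu^{w_i}),\qquad z_{ii}=O(\mu^{1-w_i}).
\]
Thus $x_{00}=1+O(\mu)$, and all other entries of $X$ are $O(\mu^{w_1/2})$. The matrix $Z$ is within $O(\mu)$ of a matrix of the form \eqref{eq-dualform}. Comparing diagonals gives $y_i=O(\mu^{1-w_q})$ for $i=0,\dots,q$, so $\|Z-Z^*\|=O(\mu^{1-w_q})$.
\end{proof}

\subsection{Prescribing the dual singularity degree}

The idea is to let the $p_i$ grow as fast as possible, with each $\lambda(i)$ reaching back by just one block.

\begin{Algorithm}\label{alg}
{\bf Input:} a composition $\bk=(k_1,\dots,k_\ell)$ of $q$. {\bf Output:} a midpoint SDP.
\begin{enumerate}
\item Set $a_0=0$, $a_1=1$, and $a_{j+1}=a_j+k_j$ for $j=1,\dots,\ell$.
\item For $j=1,\dots,\ell$ and $a_j\le i<a_{j+1}$, set $\lambda(i)=a_{j-1}$ and $\rho(i)=i+1$.
\item Set $p_0=0$, $p_1=1$, and $p_{i+1}=2p_i-p_{\lambda(i)}$ for $i=1,\dots,q$. Output \eqref{eq-midsdp}.
\end{enumerate}
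\end{Algorithm}

\begin{Theorem}\label{thm-alg}
The output of Algorithm \ref{alg} has
\[
d_P=q+1,\qquad d_D=\ell+1,\qquad\kappa_P=\varphi(\bk),\qquad\kappa_D=\psi(\bk).
\]
\end{Theorem}
\begin{proof}
The $p_i$ increase and satisfy \eqref{eq-mid}, and Lemma \ref{lem-mid} gives the two singularity degrees. For $1\le j\le\ell$ and $a_j\le i<a_{j+1}$ we have
\begin{equation}\label{eq-double}
p_{i+1}-p_{a_{j-1}}=2(p_i-p_{a_{j-1}}).
\end{equation}
Hence $p_{a_{j+1}}-p_{a_j}=(2^{k_j}-1)(p_{a_j}-p_{a_{j-1}})$, which by induction equals $\pi_j$. Since $a_{\ell+1}=q+1$, we get $p_{q+1}=\pi_0+\dots+\pi_\ell$. Taking $i=q$ in \eqref{eq-double} gives $p_{q+1}-p_q=(\pi_{\ell-1}+\pi_\ell)/2$. Now apply part (2) of Lemma \ref{lem-mid}.
\end{proof}

Choosing $\bk$ to maximize $\varphi$, or to minimize $\psi$, proves part (2) of Theorem \ref{thm-main}.

\begin{Example}[Example \ref{ex} continued]
The composition $(2)$ gives $p=(0,1,2,4)$ and the SDP with $j=0$. Thus $(d_P,d_D,\kappa_P,\kappa_D)=(3,2,8,2)$. The composition $(1,1)$ gives $p=(0,1,2,3)$ and the SDP with $j=1$, for which these values are $(3,3,6,3)$.
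\end{Example}

\subsection{Large errors on both sides}

We can also make the differences $p_{i+1}-p_i$ grow from both ends. This gives instances that are hard on both sides, and whose singularity degrees we know exactly.

\begin{Theorem}\label{thm-both}
Let $t\ge0$ and $q\ge4t+2$ be integers. There is a midpoint SDP of order $q+2$ with
\[
d_P=d_D=q+1-t,\qquad \kappa_D=(q-4t+2)\,3^t-1,\qquad\kappa_P=2\kappa_D.
\]
\end{Theorem}
\begin{proof}
Run Algorithm \ref{alg} on the composition consisting of $t$ twos followed by $q-2t$ ones, and write $f_i=p_{i+1}-p_i$. Then
\[
f_0=1,\qquad f_0+\dots+f_{2t}=1+3+\dots+3^t,\qquad f_i=3^t\ \text{ for } i\ge2t+1.
\]
Also $\lambda(i)=i-1$ for $i\ge2t+2$.

Keep $\lambda$ and $f_0,\dots,f_{q-2t-1}$. Redefine $f_{q-i}:=f_i$ for $0\le i\le2t$, and recompute the $p_i$. The sequence $f_0,\dots,f_q$ is now symmetric. Redefine $\rho(i):=q+1-\lambda(q+1-i)$, which is a nondecreasing map.

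For $i\le q-2t-1$ we still have $\rho(i)=i+1$, and $p_0,\dots,p_{i+1}$ have not changed, so \eqref{eq-mid} holds. By symmetry it holds for $i\ge2t+2$. These ranges cover all $i$, since $q\ge4t+2$. The composition has $q-t$ parts, $f_0=f_q=1$, and
\[
p_{q+1}=(3^{t+1}-1)+(q-4t-1)3^t=(q-4t+2)3^t-1.
\]
Lemma \ref{lem-mid} completes the proof.
\end{proof}

\section{The singularity degree and the size of the errors}\label{sec-sd}

We now turn Theorem \ref{thm-main} into explicit estimates, starting with maximal singularity degree. The primal optimal set is described by $m+1$ equations. Theorem 4 of \cite{Pataki} characterizes when $d_P$ equals this number, and we can now bound the errors in that case, whatever the order and the block sizes are.

\begin{Corollary}\label{cor-max}
Under Assumption \ref{ass}:
\begin{enumerate}
\item if $d_P=m+1$, then $\kappa_P\ge m+1$ and $\kappa_D\le2(m+1)$;
\item if $d_P=d_D=g+1$, then both error indices lie in $[g+1,\,2(g+1)]$.
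\end{enumerate}
\end{Corollary}
\begin{proof}
Since $d_P\le q+1$, we have $q=m$ in the first case and $q=g$ in the second. Apply \eqref{eq-main}, its mirror image, and \eqref{eq-ends}.
\end{proof}

In the second case Sturm's bound on the indices is $2^{g+1}$. Next we show that near the maximum, each missing facial reduction step changes our bounds by roughly a factor of three. We also locate the point where the dual singularity degree starts to matter.

\begin{Theorem}\label{thm-asym}
Let $2\le d\le q+1$ and $t=q+1-d$.
\begin{enumerate}
\item We have $\Phi(q,d)\le2d\cdot3^t$. If $t<d$, then also $\Phi(q,d)\ge2(d-t)3^t$.
\item We have $\max\{2,\ d/3^t\}\le\Psi(q,d)\le\frac94+\frac32\,d/3^t$.
\item Fix $\eta>0$ and let $q\to\infty$. The ratio $\Phi(q,d)/2^{q+1}$ tends to $1$ if $d-1\le q/\log_2q$, and to $0$ if $d-1\ge(1+\eta)q/\log_2q$.
\end{enumerate}
\end{Theorem}
\begin{proof}
Let $\ell=d-1$. Since $2^k-1\le3^{k-1}$ for integers $k\ge1$, every composition satisfies $1\le\pi_j\le3^t$. Together with $\psi\ge2$, this proves the upper bound in (1) and the lower bound in (2).

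For the lower bound in (1), take $t$ twos followed by $\ell-t$ ones. Then $d-t$ of the $\pi_j$ equal $3^t$.

The upper bound in (2) follows from \eqref{eq-ends} if $t=0$. If $1\le t\le\ell$, take $\ell-t$ ones followed by $t$ twos, so that
\[
\psi(\bk)=\frac{2(\ell-t)+3^{t+1}-1}{4\cdot3^{t-1}}\le\frac94+\frac32\cdot\frac{\ell-t}{3^t}.
\]
If $t>\ell$, Proposition \ref{prop-mono} gives $\Psi(q,d)\le\Psi(2\ell,d)\le9/4$.

For (3), write $\pi_\ell=2^q\prod_i(1-2^{-k_i})$. If $\ell\le q/\log_2q$, we can choose all $k_i\ge\lfloor\log_2q\rfloor$, and obtain
\[
2^{q+1}=\Phi(q,2)\ge\Phi(q,d)\ge2\pi_\ell\ge2^{q+1}(1-2/\log_2q).
\]
For any composition, convexity gives $\sum_i2^{-k_i}\ge\ell\,2^{-q/\ell}$. If $\ell\ge(1+\eta)q/\log_2q$, the right hand side is at least $q^{\eta/(1+\eta)}/\log_2q$. Hence
\[
\varphi(\bk)\le2(q+1)\pi_\ell\le2^{q+1}(q+1)\exp\bigl(-q^{\eta/(1+\eta)}/\log_2q\bigr)=o(2^{q+1}).\qedhere
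\]
\end{proof}

Part (1) and Theorem \ref{thm-both} answer (Q3). If $d_P=d_D=q+1-t$ and $t=o(q)$, then both indices can be of order $q\cdot3^t$ at once, and neither can be of larger order.

By part (2), the forced index $\Psi(q,d)$ tends to infinity exactly when $\log_3d-t$ does. For example, let $n\ge5$, $q=n-2$, and $t=\lceil\log_3n\rceil$. Algorithm \ref{alg} then yields an optimal set with singularity degree $n-1-\lceil\log_3n\rceil$ and error index less than $4$.

\section{Proof of Theorem \ref{thm-main}}\label{sec-proof}

It remains to prove part (1). Lemma \ref{lem-graded} attaches an exponent to each block of a facial reduction sequence. Lemma \ref{lem-merge} shows that a large jump in these exponents lets us merge steps. A large singularity degree therefore rules out large jumps, and this leads to \eqref{eq-double} with ``$\le$'' in place of equality.

We use two standard facts. First, if an SDP and its dual are strictly feasible, then for each $\mu>0$ there is a unique positive definite feasible pair with $XZ=\mu I$ \cite[Chapter 3]{dK}. Second, a bounded semialgebraic function of $\mu>0$ is given near $0$ by a convergent power series in $\mu^{1/N}$, for some positive integer $N$; see \cite[Chapters 2--3]{BPR} and \cite{BM2}.

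\subsection{Lemmas}

An orthogonal change of basis of $\R^n$ affects neither the errors nor the singularity degrees.

\begin{Lemma}\label{lem-graded}
After an orthogonal change of basis, there are an integer $1\le h\le q$, numbers $0=w_0<w_1<\dots<w_{h+1}=1$, a partition of $\{1,\dots,n\}$ into nonempty sets $Q_0,\dots,Q_{h+1}$, and matrices $Y_0,\dots,Y_h\in\cM_D$ such that
\begin{enumerate}
\item $\range X^*=\R^{Q_0}$ and $\range Z^*=\R^{Q_{h+1}}$;
\item $Y_j(Q_j)\succ0$, and $Y_j(Q_a,Q_e)=0$ whenever $w_a+w_e>2w_j$;
\item the bound \eqref{eq-index} holds with $\kappa=2/w_1$, and $\kappa_D\ge1/(1-w_h)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
\emph{Step 1: a path.} For $0<\mu\le1$ the matrices $X^*+\mu I$ and $Z^*+\mu I$ are positive definite. So there are unique positive definite matrices
\[
X(\mu)\in X^*+\mu I+\cL,\qquad Z(\mu)\in Z^*+\mu I+\cL^\perp,\qquad X(\mu)Z(\mu)=\mu I.
\]
By uniqueness they are semialgebraic functions of $\mu$. Expanding $\la X(\mu)-X^*-\mu I,\,Z(\mu)-Z^*-\mu I\ra=0$ gives
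\[
\la X(\mu),Z^*\ra+\la X^*,Z(\mu)\ra+\mu\tr(X(\mu)+Z(\mu))=\mu\bigl(n+n\mu+\tr(X^*+Z^*)\bigr).
\]
All terms on the left are nonnegative. Hence the path is bounded, and
\begin{equation}\label{eq-back}
\beta_P(X(\mu))=O(\mu),\qquad\beta_D(Z(\mu))=O(\mu).
\end{equation}
In particular it has a limit $(X(0),Z(0))\in\cF_P\times\cF_D$. Proposition \ref{prop-pair} gives $\la X(\mu/2),Z(\mu)\ra=O(\mu)$, that is, $\la X(\mu/2),X(\mu)^{-1}\ra=O(1)$. Therefore, for some constant $c_1$,
\begin{equation}\label{eq-half}
X(\mu/2)\preceq c_1X(\mu).
\end{equation}

\emph{Step 2: a scaling.} For $u\ne0$, let $v(u)$ be the exponent of the leading term of the positive function $u^\top X(\mu)u$. For every $w$ the set $\{u\neq 0:v(u)\ge w\}\cup\{0\}$ is a subspace, by the triangle inequality for the norm defined by $X(\mu)$. These subspaces form a finite chain. Pass to an orthonormal basis that contains a basis of each of them, and let $v_i$ be the value of $v$ on the $i$th basis vector. Then a nonzero vector supported on $\{i:v_i=w\}$ has $v(u)=w$.

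Let $\Delta(\mu)=\Diag(\mu^{v_i/2})$. The psd matrix $\Delta(\mu)^{-1}X(\mu)\Delta(\mu)^{-1}$ is semialgebraic and has bounded diagonal, so it converges to some $\hat X\succeq0$. By the choice of basis, the principal block of $\hat X$ on each nonempty set $\{i:v_i=w\}$ is positive definite.

We claim that $\hat X\succ0$. Scale \eqref{eq-half} by $\Delta(\mu)^{-1}$ on both sides and let $\mu\downarrow0$. This gives $\Delta(1/2)\hat X\Delta(1/2)\preceq c_1\hat X$, so the nullspace of $\hat X$ is invariant under $\Delta(1/2)$. If it were nonzero, it would contain an eigenvector of $\Delta(1/2)$. Such a vector is supported on a single set $\{i:v_i=w\}$, a contradiction.

Since $Z(\mu)=\mu X(\mu)^{-1}$, we conclude with $\hat Z:=\hat X^{-1}$ that
\begin{equation}\label{eq-scale}
X(\mu)=\Delta(\mu)\bigl(\hat X+o(1)\bigr)\Delta(\mu),\qquad
Z(\mu)=\mu\,\Delta(\mu)^{-1}\bigl(\hat Z+o(1)\bigr)\Delta(\mu)^{-1}.
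\end{equation}
The path is bounded, so $0\le v_i\le1$ for all $i$.

\emph{Step 3: proof of (1) and (3).} Let $\mu$ be small, and let $X\succeq0$ lie in a bounded set, with $\beta_P(X)\le\mu$. By Proposition \ref{prop-pair} and \eqref{eq-back}, $\la X,Z(\mu)\ra=O(\mu)$. By \eqref{eq-scale}, $Z(\mu)\succeq c_2\Diag(\mu^{1-v_i})$ for some $c_2>0$. Hence
\begin{equation}\label{eq-diag}
x_{ii}=O(\mu^{v_i})\qquad(i=1,\dots,n).
\end{equation}
This applies to $X^*$ for all small $\mu$, so $X^*$ is supported on $\{i:v_i=0\}$. The optimal solution $X(0)$ is positive definite on this set. Since $X^*$ has maximum rank, it is positive definite there too. Symmetrically, the range of $Z^*$ is the coordinate subspace of $\{i:v_i=1\}$.

As $r,s,g\ge1$, the distinct values of the $v_i$ can be listed as $0=w_0<\dots<w_{h+1}=1$, with $1\le h\le g$. Setting $Q_j=\{i:v_i=w_j\}$ proves (1).

By \eqref{eq-diag} and semidefiniteness, all entries of $X$ outside $X(Q_0)$ are $O(\mu^{w_1/2})$. Set them to zero. The result is psd and violates the equations of $\cF_P$ by $O(\mu^{w_1/2})$. A change of the same order within the $Q_0$ block restores the equations. Since $X^*(Q_0)\succ0$, a step of the same order towards $X^*$ then restores semidefiniteness. So $\dist(X,\cF_P)=O(\mu^{w_1/2})$.

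Finally, the diagonal entries of $Z(\mu)$ in $Q_h$ have exact order $\mu^{1-w_h}$, while they are zero in every dual optimal solution. With \eqref{eq-back}, this gives $\kappa_D\ge1/(1-w_h)$.

\emph{Step 4: proof of (2), and of $h\le q$.} For $j=0,\dots,h$, let $Y_j$ be the coefficient of $\mu^{w_j}$ in the expansion of $X(\mu)$. By \eqref{eq-scale}, the $(Q_a,Q_e)$ block of $X(\mu)$ is
\[
\mu^{(w_a+w_e)/2}\bigl(\hat X(Q_a,Q_e)+o(1)\bigr),
\]
which proves (2). Comparing coefficients in $X(\mu)-X^*-\mu I\in\cL$ gives $Y_0\in X^*+\cL$ and $Y_1,\dots,Y_h\in\cL$. Also $Y_j(Q_{h+1})=0$, so $\la Y_j,Z^*\ra=0$. Thus all $Y_j$ are in $\cM_D$.

We have $Y_j(Q_j)\ne0$, and $Y_i(Q_j)=0$ for $i<j$. So $Y_1,\dots,Y_h$ are linearly independent, and $h\le\dim\cL$. The same argument for the coefficients of $\mu^{1-w_j}$ in $Z(\mu)$ gives $h\le\dim\cL^\perp$.
\end{proof}

We keep the notation of Lemma \ref{lem-graded}, and write $Q_{a:e}=Q_a\cup\dots\cup Q_e$. For $0\le a\le e\le h$, call the interval $[a,e]$ \emph{mergeable} if
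\[
w_a+w_{e+1}>2w_e.
\]
Every interval $[a,a]$ is mergeable.

\begin{Lemma}\label{lem-merge}
If $[a,e]$ is mergeable, then one dual facial reduction step leads from $\R^{Q_{a:h+1}}$ to $\R^{Q_{e+1:h+1}}$. No interval $[0,e]$ with $e\ge1$ is mergeable.
\end{Lemma}
\begin{proof}
Let $a\le j\le e$. For $i\ge a$ and $i'\ge e+1$ we have
\[
w_i+w_{i'}\ge w_a+w_{e+1}>2w_e\ge2w_j.
\]
So $Y_j(Q_{a:h+1},Q_{e+1:h+1})=0$ by part (2) of Lemma \ref{lem-graded}. The same part shows that $Y_a,\dots,Y_e$ and $Q_a,\dots,Q_e$ satisfy the assumptions of Proposition \ref{prop-tri}. Thus some $M\in\cM_D$ has $M(Q_{a:e})\succ0$, with all other entries of $M(Q_{a:h+1})$ equal to zero. This $M$ performs the step.

If $a=0$ and $e\ge1$, then $M$ is psd and has rank larger than $|Q_0|=r$. This contradicts Proposition \ref{prop-rank}.
\end{proof}

\subsection{Proof of part (1) of Theorem \ref{thm-main}}

We split $\{0,\dots,h\}$ greedily into mergeable intervals. Set $a_0=0$. As long as $a_j\le h$, set
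\[
a_{j+1}:=1+\max\{e\le h:[a_j,e]\text{ is mergeable}\}.
\]
By Lemma \ref{lem-merge} we have $a_1=1$. The process ends with $a_{\ell+1}=h+1$ for some $1\le\ell\le h$. The $\ell+1$ intervals give $\ell+1$ steps from $\R^n$ to $\range Z^*$. With Proposition \ref{prop-rank}, this shows
\begin{equation}\label{eq-count}
2\le d_D\le\ell+1\le h+1\le q+1.
\end{equation}
Define
\[
k_j:=a_{j+1}-a_j\quad(j=1,\dots,\ell),\qquad S_j:=w_{a_{j+1}}-w_{a_j}\quad(j=0,\dots,\ell).
\]
Then $\bk$ is a composition of $h$ into $\ell$ parts, $S_0=w_1$, and $S_0+\dots+S_\ell=1$.

Fix $1\le j\le\ell$ and $a_j\le i<a_{j+1}$. By the greedy choice of $a_j$, the interval $[a_{j-1},i]$ is not mergeable. In other words,
\begin{equation}\label{eq-key}
w_{i+1}-w_{a_{j-1}}\le2(w_i-w_{a_{j-1}}).
\end{equation}
Chaining these $k_j$ inequalities gives $S_{j-1}+S_j\le2^{k_j}S_{j-1}$, that is, $S_j\le(2^{k_j}-1)S_{j-1}$. Hence
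\[
\frac{S_0}{\pi_0}\ge\frac{S_1}{\pi_1}\ge\dots\ge\frac{S_\ell}{\pi_\ell}.
\]
The average of these ratios with weights $\pi_j$ is $1/\sum_j\pi_j=2/\varphi(\bk)$. It is at most the first ratio, and at least the weighted average of the last two. So
\begin{equation}\label{eq-avg}
w_1\ \ge\ \frac{2}{\varphi(\bk)}\ \ge\ \frac{S_{\ell-1}+S_\ell}{\pi_{\ell-1}+\pi_\ell}.
\end{equation}
For $j=\ell$ and $i=h$, inequality \eqref{eq-key} can be rewritten as
\[
2(1-w_h)\le1-w_{a_{\ell-1}}=S_{\ell-1}+S_\ell.
\]
Combining this with \eqref{eq-avg}, then using \eqref{eq-count} and Proposition \ref{prop-mono}, we obtain
\[
\frac2{w_1}\le\varphi(\bk)\le\Phi(h,\ell+1)\le\Phi(q,d_D),\qquad
\frac1{1-w_h}\ge\psi(\bk)\ge\Psi(h,\ell+1)\ge\Psi(q,d_D).
\]
Part (3) of Lemma \ref{lem-graded} now gives \eqref{eq-main}, and \eqref{eq-index} with $\kappa=\Phi(q,d_D)$. The mirror statement follows by exchanging $(X^*,\cL)$ and $(Z^*,\cL^\perp)$. \qed

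\section{Conclusion}

The singularity degree of one optimal set constrains the forward errors of both. It sets a floor on the error index of its own side and a ceiling on that of the other side. We determined both exactly for every matrix order, and Slater's condition improves neither.

For the design of test problems, this limits what can be gained by raising both singularity degrees. When both equal $n-1$, the error indices are only linear in $n$. A primal index asymptotic to Sturm's $2^{n-1}$ requires a dual singularity degree of at most about $n/\log_2n$. Algorithm \ref{alg} and Theorem \ref{thm-both} supply instances with small integer data, for which both degrees and both indices are known.

We have not determined the largest $\kappa_P$ when $q$, $d_P$ and $d_D$ are all prescribed. It is at most $\min\{2^{d_P},\Phi(q,d_D)\}$, and we proved equality only for $d_P=q+1$.

\end{document}
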